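# On the Overconfidence of the Dawid–Skene Aggregator

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments on human and LLM crowds show that the Dawid–Skene aggregator is overconfident. A misspecified model could err in either direction. We prove that maximum likelihood forces this one when annotators are drawn at random from a pool, whatever the dependence within the pool.

Fit one accuracy for the whole pool. On binary tasks, for every crowd and every number $R\ge2$ of votes per item, the mean confidence exceeds the accuracy and the optimal temperature exceeds one, unless every item has exactly the fitted accuracy. The temperature statement extends to any number of classes under uniform errors. With one accuracy per annotator, binary underconfidence is at most of order $R^{-1/2}$ when no annotator dominates, and this order is attained. For full confusion matrices, an exact identity shows that the overconfidence of small probabilities grows exponentially with $R$ under non-degeneracy conditions.

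## 1 Introduction

Label aggregators return probabilities, and users read them as risks. Singer et al. (2026) tested this reading on 39 human datasets and on LLM crowds. They found that Majority Vote is underconfident and that the aggregator of Dawid and Skene (1979), DS for short, is overconfident.

Their theory assumes that votes are independent given the true label. Under that assumption, DS with the true parameters is the Bayes posterior and is calibrated. The observed overconfidence is therefore unexplained, and they leave dependent annotators as an open direction.

The usual explanation is that correlated votes are counted as independent evidence. This is incomplete, because DS learns its parameters from the same correlated votes, which can reverse the effect. Section 6 gives three positively dependent annotators for whom DS reports a confidence of 82% and is right 95% of the time. We show that random assignment of annotators supplies the missing structure.

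**Contributions.**

1. We determine the sign of the miscalibration of DS with a pooled accuracy, for every $R\ge2$ and every distribution of item difficulty (Theorems 1 and 2).
2. With individual accuracies, we bound underconfidence uniformly over all binary crowds, at the optimal rate (Theorem 3).
3. For arbitrary crowds and full confusion matrices, we prove an exact calibration identity (Theorem 4). It gives a converse to the calibration of the Bayesian vote (Corollary 1) and exponential overconfidence in large crowds (Corollary 2).

## 2 Related work

**Calibration of aggregators.** The closest work is Singer et al. (2026), whose theorems concern the Bayesian vote and weighted votes. Hanada and Futami (2026) use conditionally independent annotators to calibrate an external predictor. Balasubramanian et al. (2026) construct Ising and factor models in which aggregation based on independence is confidently wrong or suboptimal. Their results exhibit bad crowds, whereas ours fix the direction of the error over whole classes of crowds. The extreme probabilities of supervised naive Bayes are well documented (Niculescu-Mizil and Caruana, 2005).

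**Latent class models.** Dependence is known to bias estimated test accuracies, often upward. The evidence includes formulas for two or three tests and numerical studies (Vacek, 1985; Torrance-Rynard and Walter, 1997; Pepe and Janes, 2007). Spencer (2009) gives conditions under which accuracy is overstated because the latent class differs from the true class. We know of no earlier sign theorem for the fitted posterior with arbitrary $R$ and arbitrary item difficulty.

**Tools.** A binomial mixture is more dispersed than the binomial with the same mean (Shaked, 1980). Dispersion alone does not suffice here, since the relevant functions are not convex. Lemma 1 was suggested by a convexity property of exponentially weighted laws (Karlin, 1968; Balázs and Seppäläinen, 2007). We prove the version we need directly.

## 3 Problem setting: randomly assigned annotators

**Preliminaries.** A random item $\xi$ has true label $Y=Y(\xi)\in[K]=\{1,\dots,K\}$. Annotator $w$, from a finite pool, answers $j$ with probability $p_w(j\mid\xi)$. These probabilities are arbitrary. They may equal $0$ or $1$, so every table of answers is allowed, including tables in which annotators copy one another.

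We draw $R\ge2$ annotators $W_1,\dots,W_R$ with replacement from a law $\nu$ of full support, independently of $\xi$. Given the item and these draws, the answers $Y_r\sim p_{W_r}(\cdot\mid\xi)$ are independent. They are generally dependent given $Y$. Write
$$p(j\mid\xi)=\sum_w\nu(w)p_w(j\mid\xi),\qquad p(\xi)=p(Y\mid\xi).$$

A crowd has *uniform errors* if, on every item, $p(\xi)\ge1/K$ and $p(j\mid\xi)$ is the same for all $j\ne Y$. The law of $p(\xi)$ is otherwise unrestricted.

**The aggregator.** Given strictly positive priors $\pi$ and confusion matrices $C_w$, DS outputs
$$q_k\ \propto\ \pi_k\prod_{r=1}^RC_{W_r}(Y_r\mid k).$$

**Definition 1 (Fitted model).** We consider three versions. Each is *fitted* when its equations hold.

- *Full:* $\pi=\mathbb Eq$, and for all $w,j,k$,
$$\mathbb E[q_k\mathbb I\{W_1=w,Y_1=j\}]=C_w(j\mid k)\,\mathbb E[q_k\mathbb I\{W_1=w\}].\tag{1}$$
- *One-coin:* $\pi$ is uniform, $C_w$ has diagonal $a_w$ and equal off-diagonal entries, and $a_w=\mathbb E[q_{Y_1}\mid W_1=w]$.
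- *Pooled:* the same form with a single $a\in(1/K,1)$, and $a=\mathbb Eq_{Y_1}$.

These are the population EM fixed-point equations. Every interior maximizer of the expected log-likelihood satisfies them. The pooled version is the natural one for anonymous annotators and for repeated samples from one LLM.

**Calibration and overconfidence.** As in Singer et al. (2026), $q$ is *calibrated* if $\mathbb P(Y=k\mid q)=q_k$ almost surely for all $k$.

**Definition 2.** Let $\widehat Y$ maximize $q_k$, with uniform tie-breaking. Set
$$\mathrm{Conf}=\mathbb E\max_kq_k,\qquad \mathrm{Acc}=\mathbb P(\widehat Y=Y),\qquad \Gamma=\mathbb E\frac{\pi_Y}{q_Y}=\sum_k\pi_k\,\mathbb E\frac{\mathbb P(Y=k\mid q)}{q_k}.$$
The optimal temperature $T^\star$, possibly infinite, minimizes the expected log-loss of the distribution proportional to $q^{1/T}$ (Guo et al., 2017).

Calibration implies $\mathrm{Conf}=\mathrm{Acc}$, $T^\star=1$ and $\Gamma=1$. Each of $\mathrm{Conf}>\mathrm{Acc}$, $T^\star>1$ and $\Gamma>1$ expresses overconfidence. The last quantity is the mean ratio of true to reported probability, so it emphasizes labels that DS has nearly ruled out.

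## 4 Theoretical Analysis of the Overconfidence of Dawid–Skene

All proofs are in the Appendix.

**The pooled model errs in one direction.** The first two theorems need only
$$\mathbb Eq_{Y_1}\le a,\tag{2}$$
which holds with equality for a fitted model.

**Theorem 1.** *Consider any crowd if $K=2$, and any crowd with uniform errors if $K\ge3$. Let the pooled model satisfy (2). If $p(\xi)=a$ almost surely, then $T^\star=1$. In every other case,*
$$a>\mathbb P(Y_1=Y)\qquad\text{and}\qquad T^\star>1.$$

For binary tasks, the entire cumulative reliability diagram lies on the overconfident side.

**Theorem 2.** *Let $K=2$ and let the pooled model satisfy (2). For every crowd and every $c\in[1/2,1]$,*
$$\mathbb E\Big[\big(\max_kq_k-\mathbb I\{\widehat Y=Y\}\big)\,\mathbb I\{\max_kq_k\le c\}\Big]\ge0.$$
*Moreover, $\mathrm{Conf}>\mathrm{Acc}$ unless $p(\xi)=a$ almost surely.*

In the binary case, neither theorem assumes balanced classes, symmetric errors, or a correct majority.

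**Individual accuracies allow little underconfidence.** For a binary one-coin model, put $\lambda_w=\frac12\log\frac{a_w}{1-a_w}$. Assume these weights are not all zero, and let
$$\eta=\frac1{\sqrt R}\cdot\frac{\mathbb E|\lambda_{W_1}|^3}{(\mathbb E\lambda_{W_1}^2)^{3/2}}.$$
This number requires no true labels. It has order $R^{-1/2}$ unless a few weights dominate.

**Theorem 3.** *There is a universal constant $c_1$ such that every fitted one-coin model, on every binary crowd, satisfies*
$$\mathrm{Acc}-\mathrm{Conf}\le c_1\eta.$$
*There is also $c_2>0$ such that, for every large even $R$, some crowd has a fitted one-coin model with $\eta\le2/\sqrt R$ and $\mathrm{Acc}-\mathrm{Conf}\ge c_2/\sqrt R$.*

No such bound holds in the opposite direction. If identical annotators have accuracy $0.9$ on half the items and $0.1$ on the rest, then $a_w\equiv0.9$ is fitted, $\mathrm{Acc}=1/2$, and $\mathrm{Conf}\to1$.

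**An identity for the full model.** Let $q^{(r)}$ be the DS posterior computed from vote $r$ alone. Define
$$V_y=\frac{\pi_y}{q_y}-\sum_{r=1}^R\frac{\pi_y}{q^{(r)}_y},\qquad z_k(\xi)=\mathbb E\left[\frac{C_{W_1}(Y_1\mid k)}{C_{W_1}(Y_1\mid Y)}\,\middle|\,\xi\right].$$
If the votes on an item follow the model, then every $z_k(\xi)$ equals one.

**Theorem 4.** *For every $K$, every crowd, and each of the three fitted models,*
$$\mathbb E\sum_y\big(\mathbb I\{Y=y\}-q_y\big)V_y=\mathbb E\sum_k\pi_k\big[z_k^R-1-R(z_k-1)\big]\ \ge\ (R-1)\,\mathbb E\sum_k\pi_k(z_k-1)^2.$$

The left side vanishes if $q$ is the true posterior given the annotators and their votes. The right side measures how far individual items depart from the model.

**Corollary 1.** *For every $K$ and every crowd, a fitted pooled model is calibrated if and only if it is exactly true. That is, $Y$ is uniform, errors are uniform, and $p(\xi)=a$ almost surely.*

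**Corollary 2.** *Fix a crowd with $\mathbb P(Y=k)>0$ for all $k$ and with all $p_w(j\mid\xi)>0$. Suppose the $z_k$ computed from its true confusion matrices are not all almost surely one. For each $R$, take a fitted full model. Suppose the parameters stay in a compact set of positive parameters on which any two classes differ in some $C_w$. Then, for some $c>0$ and all large $R$,*
$$\Gamma\ge e^{cR}.$$

**Interpretation.** DS infers accuracy from agreement. Variation between items creates agreement without raising average accuracy, and the fit reads this as skill. Agreement need not be convex in item accuracy, so Jensen's inequality does not justify this account. Lemma 2 does: expected agreement with the posterior lies above its tangent at the fitted accuracy.

## 5 Consequences for Temperature Scaling and Averaging

**Stopping EM early does not help.** Under Theorem 1, population temperature scaling never sharpens DS. The same is true throughout the usual fitting procedure.

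**Proposition 1.** *Suppose votes are not almost surely unanimous. Start population EM for the pooled model from majority-vote labels, with ties split evenly. Then every iterate satisfies (2).*

If the crowd is invariant under permutations of annotators and of classes, EM for the full model preserves these symmetries. It then follows the pooled iterates exactly, so the same conclusions apply.

**Majority Vote errs in the opposite direction.** Majority Vote reports the vote shares as probabilities.

**Proposition 2.** *Let $K=2$. Suppose $p(\xi)$ is not almost surely constant and $\frac12+\frac3{2(R-1)}\le p(\xi)<1$. Then Majority Vote has $\mathrm{Conf}<\mathrm{Acc}$, and fitted pooled DS has $\mathrm{Conf}>\mathrm{Acc}$. Exactly one convex combination of their outputs has $\mathrm{Conf}=\mathrm{Acc}$.*

This proves, in the stated setting, the complementarity that motivates the averaging procedure of Singer et al. (2026).

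## 6 Conclusion

**Contributions.** Under random assignment, the overconfidence of DS follows from its fitting equations. The conclusion is exact for the pooled model, holds up to a sharp error term for binary individual accuracies, and takes an exponential form for the full model.

**Limitations.** The results concern population fits, so they do not address overfitting. We have not removed uniform errors from Theorem 1 when $K\ge3$. For general full models, we control $\Gamma$ and not $T^\star$.

Random assignment cannot simply be dropped. Let $Y$ be uniform on $\{\pm1\}$ and let $d$ be independent and uniform on $\{0,1/5\}$. Three fixed annotators vote once each, independently given $(Y,d)$, with $\mathbb E[Y_rY\mid Y,d]$ equal to $0.9$, $d$ and $d$. The sign-symmetric law of their votes is determined by the pair correlations $0.09$, $0.09$ and $0.02$. The one-coin model with
$$(2a_r-1)_r=\big(0.9/\sqrt2,\ \sqrt2/10,\ \sqrt2/10\big)$$
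fits this law exactly and always follows annotator 1. Hence $\mathrm{Conf}=a_1\approx0.82$, while $\mathrm{Acc}=0.95$.

## References

- Balasubramanian, K., Podkopaev, A., Kasiviswanathan, S. P. (2026). Dependence-aware label aggregation for LLM-as-a-judge via Ising models. arXiv:2601.22336.
- Balázs, M., Seppäläinen, T. (2007). A convexity property of expectations under exponential weights. arXiv:0707.4273.
- Dawid, A. P., Skene, A. M. (1979). Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics* 28.
- Guo, C., Pleiss, G., Sun, Y., Weinberger, K. Q. (2017). On calibration of modern neural networks. *ICML*.
- Hanada, K., Futami, F. (2026). Noisy-label calibration with multiple unreliable labels. arXiv:2610.19543.
- Kaas, R., Buhrman, J. M. (1980). Mean, median and mode in binomial distributions. *Statistica Neerlandica* 34.
- Karlin, S. (1968). *Total Positivity*. Stanford University Press.
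- Niculescu-Mizil, A., Caruana, R. (2005). Predicting good probabilities with supervised learning. *ICML*.
- Pepe, M. S., Janes, H. (2007). Insights into latent class analysis of diagnostic test performance. *Biostatistics* 8.
- Shaked, M. (1980). On mixtures from exponential families. *JRSS B* 42.
- Singer, G., et al. (2026). On the calibration of crowdsourcing aggregators. arXiv:2610.16815.
- Spencer, B. D. (2009). When do latent class models overstate accuracy for binary classifiers? Northwestern IPR Working Paper 08-10.
- Torrance-Rynard, V. L., Walter, S. D. (1997). Effects of dependent errors in the assessment of diagnostic test performance. *Statistics in Medicine* 16.
- Vacek, P. M. (1985). The effect of conditional dependence on the evaluation of diagnostic tests. *Biometrics* 41.

## 7 Appendix

### 7.1 Proof of Theorem 1

Write $a=\rho/(\rho+K-1)$ with $\rho>1$. If $N_k$ counts the votes for class $k$, then $q_k=\rho^{N_k}/\sum_l\rho^{N_l}$.

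Let $\mathbb E_p$ refer to an item with true class $1$ and vote probabilities $p_1=p$ and $p_k=(1-p)/(K-1)$ for $k\ge2$. Define
$$\Phi(p)=\mathbb E_pq_{Y_1}-p=\frac1R\sum_{k\ge2}\mathbb E_p[(N_k-N_1)q_k].$$

For $t>0$, put $u_n=e^{-t\rho^n}$ and $v_n=u_n/n!$. Then
$$\frac1{\sum_l\rho^{N_l}}=\int_0^\infty\prod_lu_{N_l}\,dt.\tag{3}$$
Set $h(0)=0$ and $h(n)=v_{n-1}/v_n=n\exp\big(t(\rho-1)\rho^{n-1}\big)$. This sequence is strictly increasing and convex. For $i,n\ge0$ and $m=i+n$, define
$$b_t(i,n)=\frac1{v_iv_n}\sum_{j=i+1}^{m+1}(2j-m-1)\,v_jv_{m+1-j}.\tag{4}$$
Terms multiplied by $h(0)$ are read as zero.

**Lemma 1.** *The function $b=b_t$ is positive, symmetric, and nonincreasing in each argument. It satisfies*
$$h(i)\,b(i-1,n)-h(n)\,b(i,n-1)=i-n.\tag{5}$$

*Proof.* The summand in (4) changes sign under $j\mapsto m+1-j$. The sum may therefore start at $\max(i,n)+1$, which gives symmetry and positivity.

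After multiplication by $v_iv_n$, the two terms on the left of (5) are the sums of $(2j-m)v_jv_{m-j}$ over $i\le j\le m$ and over $i<j\le m$. This also holds when $i=0$ or $n=0$, and it proves (5).

Subtracting (5) at $(i,n+1)$ from (5) at $(i+1,n)$ gives
$$[h(i+1)+h(n+1)]\,b(i,n)=2+h(n)b(i+1,n-1)+h(i)b(i-1,n+1).\tag{6}$$
Put $e(i,n)=b(i,n)-b(i,n+1)$ and $\Delta_n=h(n+1)-h(n)>0$. Subtracting (6) at $(i,n+1)$ from (6) at $(i,n)$ gives
$$\begin{aligned}[h(i+1)+h(n+1)]\,e(i,n)={}&h(n)e(i+1,n-1)+h(i)e(i-1,n+1)\\&+\Delta_{n+1}b(i,n+1)-\Delta_nb(i+1,n).\end{aligned}$$
By convexity of $h$, and positivity and symmetry of $b$, the last line is at least $\Delta_n[e(n,i)-e(i,n)]$.

Choose $(i,n)$ to minimize $e$ on the finite set $i+n=m$. The right side is then at least $[h(n)+h(i)]e(i,n)$. Thus $(\Delta_i+\Delta_n)e(i,n)\ge0$, and the minimum is nonnegative. ∎

**Lemma 2.** *We have $\Phi(p)=(a-p)D(p)$, where $D>0$ and $D(a)<1$. The function $D$ is strictly decreasing on $[1/K,1]$, and on all of $[0,1]$ when $K=2$.*

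*Proof.* **Factorization.** For a count vector $N$, define
$$d(N)=\rho^{N_2}\int_0^\infty b_t(N_2,N_1)\prod_lu_{N_l}\,dt.\tag{7}$$
Let $\mathbf e_j$ be the unit vectors, and let $N'$ count $R-1$ votes. By (3), (5) and $h(n)u_n=nu_{n-1}$,
$$\mathbb E_p[(N_2-N_1)q_2]=\mathbb E_p\big[\rho N_2\,d(N-\mathbf e_2)-N_1\,d(N-\mathbf e_1)\big]=R(\rho p_2-p_1)\,\mathbb E_pd(N').$$
Since $(K-1)(\rho p_2-p_1)=(\rho+K-1)(a-p)$, the factorization holds with
$$D(p)=(\rho+K-1)\,\mathbb E_pd(N')>0.$$

View $\mathbb Ed(N')$ as a polynomial on the simplex. Lowering $p$ transfers probability from class $1$ equally to the other classes. Its derivative in this direction is the average of its derivatives along the separate transfers, which we now examine.

**Transfer to class 2.** Write $i=N_2$, $n=N_1$, $m=i+n$ and $Z_0=\sum_{l\ge3}\rho^{N_l}$. Substituting (4) in (7) and integrating gives
$$d(N)=\sum_{j=\max(i,n)+1}^{m+1}\frac{\binom m{j-1}-\binom mj}{\binom mi}\cdot\frac{\rho^i}{\rho^j+\rho^{m+1-j}+Z_0}.$$
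The first factors form the law of a variable $J$, with $\mathbb P(J>j)=\binom mj/\binom mi$ for $j\ge\max(i,n)$. The second factor decreases in $j$ on this support.

Move one vote from class $1$ to class $2$, which leaves $m$ unchanged.

- If $i<n$, then $\max(i,n)$ does not increase. So $J$ is stochastically no larger, while $\rho^i$ strictly increases.
- If $i\ge n$, put $J'=J-i$. Its tail $\binom m{i+s}/\binom mi$ is nonincreasing in $i$ by log-concavity. The second factor equals $(\rho^{J'}+\rho^{m+1-2i-J'}+Z_0\rho^{-i})^{-1}$, which decreases in $J'$ and strictly increases in $i$.

In both cases $d$ strictly increases. Since $R-1\ge1$, the derivative along this transfer is positive.

**Transfer to a class $j\ge3$.** Here $p_1\ge p_j$, because $p\ge1/K$. Condition on all counts except $N'_1$ and $N'_j$. The law of the conditioned counts is unaffected by the transfer. Conditionally, $B=N'_1$ is $\mathrm{Bin}(n,\alpha)$, where $n=N'_1+N'_j$ and $\alpha=p_1/(p_1+p_j)\ge1/2$.

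By (7), it suffices to show that, for each $t$,
$$\mathbb E_\alpha[b_t(N'_2,B)\,u_Bu_{n-B}]=\mathbb E_\alpha[u_Bu_{n-B}]\cdot\widetilde{\mathbb E}_\alpha b_t(N'_2,B)$$
is nonincreasing in $\alpha$. The tilde denotes the binomial law reweighted by $u_Bu_{n-B}$.

The product $u_Bu_{n-B}$ decreases with $|2B-n|$. The law of $|2B-n|$ increases stochastically with $\alpha\ge1/2$, because $\cosh(xs)/\cosh(x's)$ increases in $s\ge0$ when $x>x'\ge0$. So the first factor is nonincreasing. The reweighted law of $B$ has monotone likelihood ratio in $\alpha$, so the second factor is nonincreasing by Lemma 1. Both factors are positive. This proves the claimed monotonicity of $D$.

**The value at $a$.** Put $F=\sum_kN_kq_k$, so that $\mathbb E_pq_{Y_1}=\mathbb E_pF/R$. Differentiating at $p=a$ gives
$$1-D(a)=\frac{\mathrm{Cov}_a(F,N_1)}{Ra(1-a)}.$$
Under the exact model with uniform $Y$, we have $F=\mathbb E[N_Y\mid N]$. By symmetry, the covariance equals $\mathrm{Cov}(F,N_Y)=\mathrm{Var}F$.

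This variance is positive. Indeed $F\le R\max_kq_k$, with equality for unanimous votes, and only unanimous votes maximize $\max_kq_k$. ∎

*Proof of Theorem 1.* Lemma 2 gives $\Phi(p)\ge D(a)(a-p)$, with equality only at $p=a$. Put $\bar p=\mathbb Ep(\xi)=\mathbb P(Y_1=Y)$. Unless $p(\xi)=a$ almost surely, (2) yields
$$a-\bar p\ \ge\ \mathbb E\Phi(p(\xi))\ >\ D(a)(a-\bar p).$$
Since $0<D(a)<1$, it follows that $a>\bar p$, and then that $\mathbb E\Phi(p(\xi))>0$.

The log-loss at inverse temperature $\beta$ is $\ell(\beta)=\mathbb E[\log\sum_kq_k^\beta-\beta\log q_Y]$. It is strictly convex, and
$$\ell'(1)=\log\rho\cdot\mathbb E[F-N_Y]=R\log\rho\cdot\mathbb E\Phi(p(\xi))>0.$$
Its minimizer on $[0,\infty)$ is therefore below one, so $T^\star>1$. If $p(\xi)=a$ almost surely, then $\ell'(1)=0$. ∎

### 7.2 Proof of Theorem 2

Let $\varepsilon_r=1$ if vote $r$ is correct and $\varepsilon_r=-1$ otherwise. Put $M=\sum_r\varepsilon_r$, $\theta=2p(\xi)-1$ and $\tau=2a-1=\tanh\lambda$. Then $q_Y=(1+\tanh\lambda M)/2$.

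Call $g\ge0$ *admissible* if, on the positive values of $M$, it is not identically zero and $g(s)/s$ is nonincreasing. With $\operatorname{sign}0=0$, set
$$O_g(\theta)=\mathbb E_\theta\big[g(|M|)\,(\tanh(\lambda|M|)-\operatorname{sign}M)\big].$$

**Lemma 3.** *For admissible $g$ there is $D_g>0$ such that $O_g(\theta)\ge D_g(\tau-|\theta|)$ on $[-1,1]$, with equality only at $\theta=\tau$. For the identity function, $D_{\rm id}<R$.*

*Proof.* Let $\mu$ be the law of $M$ at $\theta=0$. For $\theta=\tanh x$ with $x\ge0$, we have $\mathbb P_\theta(M=s)=\mu(s)e^{xs}/\cosh^Rx$. Pair $s$ with $-s$ and use $\tau-\theta=\sinh(\lambda-x)/(\cosh\lambda\cosh x)$. This gives $O_g(\theta)=(\tau-\theta)H(x)$, where
$$H(x)=\frac{2\cosh\lambda}{\cosh^{R-1}x}\sum_{s>0}\mu(s)s^2\cdot\frac{g(s)}{s\cosh\lambda s}\cdot\frac{\sinh ys}{s\sinh y},\qquad y=|\lambda-x|.$$
The last ratio is read as one at $y=0$. Set $D_g=H(\lambda)$. Since $\sum_{s>0}\mu(s)s^2=R/2$ and $R\ge2$, we have $D_{\rm id}<R$.

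If $x<\lambda$, the last ratio is at least one and $\cosh x<\cosh\lambda$. Hence $H(x)>D_g$.

If $x>\lambda$, differentiate $\sum_s\mu(s)e^{ys}=\cosh^Ry$ in $y$. This shows that the last ratio has mean $\cosh^{R-1}y$ under the law proportional to $\mu(s)s^2$ on $s>0$. That ratio increases in $s$, while $g(s)/(s\cosh\lambda s)$ is nonincreasing. Chebyshev's association inequality gives
$$H(x)\le\Big(\frac{\cosh\lambda\cosh y}{\cosh x}\Big)^{R-1}D_g=(1+\tau\tanh y)^{1-R}D_g<D_g.$$
The inequality remains strict as $x\to\infty$, which covers $\theta=1$.

Finally, replacing $\theta>0$ by $-\theta$ preserves the law of $|M|$ and negates $\mathbb E_\theta[g(|M|)\operatorname{sign}M]\ge0$. Hence $O_g(-\theta)\ge O_g(\theta)$, strictly at $\theta=\tau$. ∎

*Proof of Theorem 2.* Condition (2) reads $\mathbb E[M\tanh\lambda M]\le R\tau$. Given the item, this expectation depends only on $|\theta|$. Therefore
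$$R(\tau-\mathbb E|\theta|)\ge\mathbb EO_{\rm id}(|\theta|)\ge D_{\rm id}(\tau-\mathbb E|\theta|),$$
so $\tau\ge\mathbb E|\theta|$. By Lemma 3, $\mathbb EO_g(\theta)\ge0$ for every admissible $g$, strictly unless $\theta=\tau$ almost surely.

The expectation in the theorem is $\frac12\mathbb EO_g(\theta)$ for $g(s)=\mathbb I\{\tanh\lambda s\le2c-1\}$. This $g$ is admissible or vanishes on the positive margins. Taking $c=1$ gives the strict statement. ∎

### 7.3 Proof of Theorem 3

The symbol $\lesssim$ hides a universal constant. Put $f(s)=s\tanh s$ and $\psi(s)=\tanh|s|-\operatorname{sign}s$. For $G\sim\mathcal N(m,\sigma^2)$, define
$$A(m)=\mathbb E\psi(G),\qquad B(m)=\mathbb Ef(G)-\sigma^2.$$

**Lemma 4.** *For each $\sigma>0$ there is $\kappa\in(0,2/\sigma^3]$ such that $A(m)+\kappa B(m)\ge0$ for all $m$.*

*Proof.* Let $g$ be the constant $1$ or the identity, and let $\varphi$ be the $\mathcal N(0,\sigma^2)$ density. For $m=\sigma^2x\ge0$ and $y=|1-x|$, pairing $s$ with $-s$ gives $\mathbb E[g(|G|)\psi(G)]=(\sigma^2-m)H_g(x)$, where
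$$H_g(x)=\frac{2e^{-\sigma^2x^2/2}}{\sigma^2}\int_0^\infty\varphi(s)s^2\cdot\frac{g(s)}{s\cosh s}\cdot\frac{\sinh ys}{ys}\,ds.$$
For $x<1$, termwise comparison gives $H_g(x)\ge H_g(1)$. For $x>1$, the last ratio has mean $e^{\sigma^2y^2/2}$ under the density proportional to $\varphi(s)s^2$. Chebyshev's association inequality and $x^2\ge1+y^2$ then give $H_g(x)\le H_g(1)$. Thus
$$A(m)\ge H_1(1)(\sigma^2-m),\qquad B(m)\ge-(1-H_{\rm id}(1))(\sigma^2-m).$$

Since $\cosh s\ge1$, we have $H_1(1)\le e^{-\sigma^2/2}/\sigma$ and $H_{\rm id}(1)\le e^{-\sigma^2/2}$. So $\kappa=H_1(1)/(1-H_{\rm id}(1))\le2/\sigma^3$ works for $m\ge0$. For $m<0$, use $B(m)=B(-m)$ and $A(m)\ge A(-m)$. ∎

*Proof of the upper bound.* We may assume that $\eta$ is below a small universal constant, since otherwise the claim is trivial. Put
$$S=\sum_r\lambda_{W_r}\varepsilon_r,\qquad\sigma^2=R\,\mathbb E\lambda_{W_1}^2,\qquad m=\mathbb E[S\mid\xi].$$
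Then $2(\mathrm{Conf}-\mathrm{Acc})=\mathbb E\psi(S)$. The fitting equations read
$$\mathbb E[\varepsilon_1\tanh S\mid W_1=w]=\tanh\lambda_w,\tag{8}$$
and they imply
$$\mathbb Ef(S)=R\,\mathbb E[\lambda_{W_1}\tanh\lambda_{W_1}]\le\sigma^2.\tag{9}$$
Given $\xi$, the summands of $S$ are i.i.d., with mean $m/R$, second moment $\sigma^2/R$ and third absolute moment $\eta\sigma^3/R$. In particular, $|m|\le\sigma\sqrt R$ and $R^{-1/2}\le\eta$.

**Step 1: comparison for $f$.** Replace the summands one at a time by independent $\mathcal N(m/R,\sigma^2/R)$ variables. The means agree, the second moments differ by $m^2/R^2$, and both third absolute moments are $\lesssim\eta\sigma^3/R$. Since $f''$ and $f'''$ are bounded, Taylor's formula gives
$$\big|\mathbb E[f(S)\mid\xi]-\sigma^2-B(m)\big|\lesssim\eta\sigma^3+m^2/R.\tag{10}$$

**Step 2: $\mathbb Em^2/R\lesssim\eta\sigma^3$.** Fix a small universal $\sigma_0\le1$.

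Suppose $\sigma\ge\sigma_0$. From $f(s)\ge|s|-1$ and (9), we get $\mathbb E|m|\le\sigma^2+1\lesssim\sigma^2$. The claim follows because $m^2/R\le\eta\sigma|m|$.

Suppose $\sigma<\sigma_0$. Then $m^2/R\le\eta\min(m^2,|m|)\lesssim\eta f(m)$. Also
$$B(m)=f(m)+\tfrac12\sigma^2(f''(m)-2)+O(\sigma^3),\qquad|f''(m)-2|\lesssim\min(m^2,1)\lesssim f(m).$$
Combining these with (9) and (10) gives $(1-O(\sigma_0^2+\eta))\,\mathbb Ef(m)\lesssim\sigma^3$. Hence $\mathbb Ef(m)\lesssim\sigma^3$, and the claim again follows.

In both cases, (9) and (10) now yield $\mathbb EB(m)\lesssim\eta\sigma^3$.

**Step 3: $|\mathbb E[\psi(S)\mid\xi]-A(m)|\lesssim\eta$.** The conditional variance of $S$ is $\sigma^2-m^2/R$.

If $m^2\le\sigma^2\sqrt R$, this variance lies between $(1-R^{-1/2})\sigma^2$ and $\sigma^2$. The Berry–Esseen theorem bounds the Kolmogorov distance of an i.i.d. sum from its matching normal law by the summed third absolute central moments divided by the cube of its standard deviation. Here that bound is $\lesssim\eta$. Changing the normal variance to $\sigma^2$ adds $O(R^{-1/2})$. Since $\psi$ has total variation $4$, the claim follows.

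If $m^2>\sigma^2\sqrt R$, we use
$$|\psi(s)-\psi(m)-\psi'(m)(s-m)|\lesssim(s-m)^2/m^2.$$
For $|s-m|\le|m|/2$, this holds because $s^2\psi''(s)$ is bounded on $s\ne0$. Otherwise it holds because $\psi$ and $m\psi'(m)$ are bounded. Both expectations are therefore within $O(\sigma^2/m^2)=O(\eta)$ of $\psi(m)$.

Combining Steps 2 and 3 with Lemma 4,
$$\mathbb E\psi(S)\ge\mathbb EA(m)-O(\eta)\ge-\kappa\,\mathbb EB(m)-O(\eta)\ge-O(\eta).\qquad∎$$

*Proof of sharpness.* Take two equally likely annotators, a large even $R$, and $\tau=\tanh\lambda=R^{-1/2}$. Each item carries a value $\zeta$, equal to $1/4$ with probability $2/3$ and to $-1/2$ otherwise. The conditional means of $\varepsilon_r$ for the two annotators are $\theta_1=\tau+\zeta$ and $\theta_2=\tau-\zeta$.

For equal weights $\lambda$, arbitrary $\theta_1,\theta_2$ and $\bar\theta=(\theta_1+\theta_2)/2$,
$$\mathbb E[\varepsilon_1\tanh S\mid W_1=w,\xi]=\theta_wP_+(\bar\theta)+P_-(\bar\theta),$$
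where $P_\pm(\bar\theta)=\frac12\mathbb E_{\bar\theta}[\tanh(S'+\lambda)\pm\tanh(S'-\lambda)]$ and $S'$ omits vote 1. In our crowd, $\bar\theta=\tau$ and $\mathbb E\zeta=0$, so (8) holds.

Now shift each $\theta_w$ by a constant $\alpha_w$. At $\alpha=0$, the Jacobian of the left side of (8) in $\alpha$ has eigenvalues
$$P_+(\tau)>0\qquad\text{and}\qquad(\theta P_++P_-)'(\tau)=1-D(a)>0,$$
by Lemma 2 with $a=(1+\tau)/2$. By the implicit function theorem, the weights $(\lambda+\delta,\lambda-\delta)$ are fitted for suitable shifts $\alpha(\delta)$ that tend to zero with $\delta$.

Let $\chi_r=1$ if $W_r=1$ and $\chi_r=-1$ otherwise. At $\delta=0$, confidence equals accuracy. As $\delta\downarrow0$, confidence is continuous, but the weights break ties. Thus
$$\mathrm{Acc}-\mathrm{Conf}\longrightarrow\tfrac12\,\mathbb E\Big[\mathbb I\{M=0\}\operatorname{sign}\sum_r\chi_r\varepsilon_r\Big].$$

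In the limiting crowd, $(\varepsilon_r)_r$ is independent of $\zeta$. Given both, the variables $\chi_r\varepsilon_r$ are independent with means $\zeta/(1+\tau\varepsilon_r)$. The mean of the sign given $M=0$ therefore tends to $\mathbb E\operatorname{sign}\zeta=1/3$ as $R\to\infty$. Finally,
$$\mathbb P(M=0)=\binom R{R/2}2^{-R}(1-1/R)^{R/2}\gtrsim R^{-1/2},$$
and $\eta\to R^{-1/2}$ as $\delta\downarrow0$. A sufficiently small $\delta>0$ gives the example. ∎

### 7.4 Proofs of Theorem 4 and its corollaries

*Proof of Theorem 4.* Put $L_r^{k,y}=C_{W_r}(Y_r\mid k)/C_{W_r}(Y_r\mid y)$. Then
$$\frac{\pi_y}{q_y}=\sum_k\pi_k\prod_rL_r^{k,y},\qquad\frac{\pi_y}{q_y^{(r)}}=\sum_k\pi_kL_r^{k,y}.$$
The pairs $(W_r,Y_r)$ are i.i.d. given $\xi$. Hence
$$\Gamma=\mathbb E\sum_k\pi_kz_k^R,\qquad\mathbb EV_Y=\mathbb E\sum_k\pi_k(z_k^R-Rz_k).\tag{11}$$

We claim that $\mathbb E\sum_yq_y\pi_y/q_y^{(1)}=1$. For the full model, (1) turns this expectation into
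$$\sum_{w,y}\mathbb E[q_y\mathbb I\{W_1=w\}]\sum_{j,k}\pi_kC_w(j\mid k)=1.$$
For the other two models, it equals
$$\frac1K\,\mathbb E\Big[\frac{q_{Y_1}}{a_{W_1}}+(K-1)\frac{1-q_{Y_1}}{1-a_{W_1}}\Big]=1.$$
Thus $\mathbb E\sum_yq_yV_y=1-R$, and (11) gives the identity. The inequality follows from $z_k\ge0$ and
$$z^R-1-R(z-1)=(z-1)^2\sum_{j=0}^{R-2}(R-1-j)z^j.\qquad∎$$

*Proof of Corollary 1.* In the pooled model, $q$ determines the vote counts and hence $V$. Calibration therefore makes the left side of Theorem 4 vanish, so every $z_k$ equals one almost surely. For $k\ne Y$,
$$z_k=1+(1-1/\rho)\big(\rho\,p(k\mid\xi)-p(\xi)\big).$$
Hence errors are uniform and $p(\xi)=a$. Then $\mathbb P(Y=k\mid q)$ is proportional to $\mathbb P(Y=k)q_k$, so $Y$ must be uniform. The converse is Bayes' rule. ∎

*Proof of Corollary 2.* Suppose the conclusion fails. Pass to a subsequence on which $\limsup R^{-1}\log\Gamma\le0$ and the parameters converge to some $(\pi,C)$. The $z_k$ converge uniformly in $\xi$. By (11), their limits satisfy $z_k\le1$ almost surely.

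For $k\ne Y$, the limiting ratio $L_1^{k,Y}$ differs from one with positive conditional probability, because the classes are distinct and every answer is possible. Therefore
$$\mathbb E[\log L_1^{k,Y}\mid\xi]<z_k-1\le0.$$
The log-ratios are bounded and converge uniformly. By the law of large numbers given $\xi$, it follows that $q_Y\to1$ in probability along the subsequence.

Passing to the limit in (1) shows that $C$ consists of the true confusion matrices. Consequently $\mathbb E[z_k\mid Y]=1$. Together with $z_k\le1$, this forces every $z_k$ to equal one almost surely, contrary to the hypothesis. ∎

### 7.5 Proofs for Section 5

*Proof of Proposition 1.* The EM map is $\mathcal M(a)=\mathbb EF/R$, with $F=\sum_kN_kq_k$. The derivative of $F$ in $\log\rho$ is the variance of $N_k$ under $q$. It is positive on unanimous votes, which have positive probability. So $\mathcal M$ is increasing and exceeds $1/K$.

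The first iterate is $a^{(1)}=\mathbb E\max_kN_k/R\in(1/K,1)$, and $\mathcal M\le a^{(1)}$ everywhere. By induction, $\mathcal M(a^{(n)})\le a^{(n)}$ for all $n$, which is (2). ∎

*Proof of Proposition 2.* On an item of accuracy $p$, the accuracy of Majority Vote minus its confidence is
$$\tfrac12\mathbb E\big[\operatorname{sign}M-|M|/R\big]=\tfrac12\mathbb E[(1-\varepsilon_1)\operatorname{sign}M]=(1-p)\,\mathbb E\operatorname{sign}(2B-R),$$
where $B\sim\mathrm{Bin}(R-1,p)$.

Every binomial median lies between the floor and the ceiling of the mean (Kaas and Buhrman, 1980). Here $\mathbb EB\ge R/2+1$, so $\mathbb P(B>R/2)>1/2$ and the difference is positive.

Theorem 2 gives the opposite sign for DS. Both aggregators, and all their convex combinations, make the same decisions. Accuracy is therefore constant along the segment between them, while confidence is affine. ∎
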